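# Exact Variance Decay in Policy Gradient with Tree Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftTreeMax is a softmax policy whose logits are computed by expanding a tree of depth $d$. Dalal et al. (2025) bound its policy gradient variance by a multiple of $|\lambda_2|^{2d}$, where $\lambda_2$ is the second eigenvalue of the chain used for the expansion. We determine the true order of this variance. For the cumulative variant, on every finite MDP, it is either eventually zero or of exact order $d^{2m}\rho^{2d}\exp(-\beta\kappa\gamma^{-d})$. Here $\rho\le|\lambda_2|$, and $\kappa$ is an action gap that is positive for almost every reward. The decay is therefore doubly exponential, and it needs no mixing assumption. We prove a similar law for the exponentiated variant on generic instances, with $\kappa$ given by a control problem on pairs of non-colliding paths. Both laws come with explicit bounds at every depth. We also find the sharp form of the second-eigenvalue bound, and we show that $|\lambda_2|$ does not govern the exponentiated variant, whose variance can fail to decay at all.

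## 1 Introduction

The noise of the gradient estimate is a central difficulty for Policy Gradient (PG) methods (Sutton et al., 1999; Greensmith et al., 2004). Dalal et al. (2025) reduce it by placing a planner inside the policy. Their SoftTreeMax policy scores each action by following a behavior policy $\pi_b$ to depth $d$. It has a cumulative variant (C) and an exponentiated variant (E).

Their main result, Theorem 4.4, concerns an MDP with $S$ states, $A$ actions and discount $\gamma$, at inverse temperature $\beta$. For an irreducible aperiodic behavior chain, it states that the gradient variance of C-SoftTreeMax is at most

$$
\frac{2A^2S^2\beta^2}{(1-\gamma)^2}\,|\lambda_2(P^{\pi_b})|^{2(d-1)}. \tag{1}
$$

Their Theorem 4.7 states a bound $O(\alpha^{2d})$ with $\alpha<1$ for E-SoftTreeMax. They suggest from simulations that $\alpha=|\lambda_2(P^{\pi_b})|$ in general. We know of no later improvement of these bounds, and of no lower bound on the variance.

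Two questions remain. (i) How fast does the variance actually decay? (ii) When is the second eigenvalue the quantity that matters? Our contributions are as follows.

(i) We find the **exact order of the variance of C-SoftTreeMax on every finite MDP** (Theorem 4). It is doubly exponential in $d$ for all rewards outside finitely many hyperplanes, even if the chain is periodic or reducible.

(ii) We give the **sharp bound that is uniform in rewards and parameters** (Theorem 5). For normal chains, the factor $2A^2S^2$ in (1) improves to the optimal $1-1/A$. For general chains (1) needs a correction, and its worst-case order is exactly $d^{2(S-2)}$.

(iii) We prove **doubly exponential decay for E-SoftTreeMax** for almost every reward, and find the exact order on generic instances (Theorem 7).

(iv) We **settle the second-eigenvalue question for E-SoftTreeMax** in the negative, and identify a matrix whose spectrum does bound the rate (Theorem 8).

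## 2 Preliminaries

We consider a finite MDP with $S\ge2$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\nu$. Distributions are row vectors, and $e_x$ is the point mass at $x$. The law of the next state after $(s,a)$ is $p_{s,a}$.

The behavior policy $\pi_b$ has transition matrix $P=P^{\pi_b}$ and value functions $V^{\pi_b}$ and $Q^{\pi_b}$. We assume nothing about $P$. Eigenvalues are listed with multiplicity, by decreasing modulus. The map $v\mapsto vP$ preserves the space of zero-sum vectors, and its eigenvalues there are $\lambda_2(P),\dots,\lambda_S(P)$.

Throughout, $n=d-1$. Vector norms are Euclidean unless marked otherwise. $D(u)$ is the diagonal matrix with diagonal $u$, and $\operatorname{osc}(u)=\max u-\min u$. We write $a_d\asymp b_d$ if $cb_d\le a_d\le Cb_d$ for all large $d$, with $c,C>0$ independent of $d$.

Let $K$ be an $N\times N$ matrix and $u$ a row vector. Then either $uK^N=0$, or

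$$
\|uK^n\|\asymp n^m\rho^n, \tag{2}
$$

where $m\ge0$ is an integer and $\rho>0$ is the modulus of an eigenvalue of $K$. Indeed, a nonzero component of $u$ in a Jordan block with eigenvalue $\lambda\ne0$ evolves with norm $\asymp n^j|\lambda|^n$. Here $j$ is the largest power of the nilpotent part that does not annihilate that component. We call $(\rho,m)$ the *order* of $u$ under $K$, and compare orders lexicographically.

### 2.1 Policy Gradient

Let $s$ be drawn from the discounted visitation distribution $d_\pi$ of a parametric policy $\pi$, and let $a\sim\pi(\cdot|s)$. Write $g=\nabla_\theta\log\pi(a|s)$. As in Dalal et al. (2025), the quantity of interest is

$$
\operatorname{Var}(gQ)=\mathbb E\,\|gQ(s,a)-\mathbb E[gQ(s,a)]\|^2 .
$$

The function $Q$ may depend on $d$ and $\theta$, and it satisfies $|Q|\le Q_{\max}$. The main case is $Q=Q^\pi$, with $Q_{\max}=1/(1-\gamma)$.

A lower bound needs a nondegeneracy condition, since $Q=0$ gives zero variance. **For lower bounds only**, including the lower half of each relation $\asymp$ for a variance, we assume that

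$$
\min_s\nu(s)>0\quad\text{and}\quad Q\ge Q_{\min}>0 . \tag{L}
$$

For $Q=Q^\pi$, the second condition holds whenever the rewards are positive.

## 3 SoftTreeMax: The Two Variants

We recall the definitions of Dalal et al. (2025).

**Logits.** Start from $(s_0,a_0)=(s,a)$ and then follow $\pi_b$. For $\theta\in\mathbb R^S$ and $d\ge1$, set

$$
\ell_{s,a}=\gamma^{-d}\sum_{t=0}^{d-1}\gamma^t r(s_t,a_t)+\theta(s_d).
$$

**C-SoftTreeMax.** For $\beta>0$, this policy is $\pi^{\rm C}(a|s)\propto\exp(\beta\,\mathbb E\,\ell_{s,a})$. We denote its gradient variance by $\mathcal V^{\rm C}_d$.

**E-SoftTreeMax.** This policy is $\pi^{\rm E}(a|s)\propto\mathbb E\exp(\beta\ell_{s,a})$, with gradient variance $\mathcal V^{\rm E}_d$. For this variant we keep the original assumption that $r$ depends only on the state. Conditioning on successive states gives $\pi^{\rm E}(a|s)\propto z_{s,a}:=x_{s,a}\mathbf 1$, where

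$$
x_{s,a}=p_{s,a}M_nD(e^{\beta\theta}),\qquad M_0=I,\qquad M_n=D(e^{\beta\gamma^{-n}r})\,P\,M_{n-1}. \tag{3}
$$

**Leaf distributions.** We set $q_{s,a}=p_{s,a}P^n$ for the C variant, and $q_{s,a}=x_{s,a}/z_{s,a}$ for the E variant.

## 4 Theoretical Analysis

We first reduce the variance, in both directions, to the spread of the leaf distributions. We then treat the two variants in turn. Complete proofs are in Appendix A.

**Lemma 1 (Two-sided bound on the policy gradient variance).** For any parametric policy, $\operatorname{Var}(gQ)\le Q_{\max}^2\,\mathbb E\|g\|^2$. Under (L), also $\operatorname{Var}(gQ)\ge Q_{\min}^2\,\mathbb E\|g\|^2$.

**Lemma 2 (Variance in terms of leaves).** For either variant, let

$$
H_s=\sum_{a<a'}\pi(a|s)\pi(a'|s)\|q_{s,a}-q_{s,a'}\|^2=\min_{c}\sum_a\pi(a|s)\|q_{s,a}-c\|^2. \tag{4}
$$

Then $\mathbb E\|g\|^2=\beta^2\sum_s d_\pi(s)H_s$. Consequently $\mathcal V_d\le\beta^2Q_{\max}^2\max_sH_s$. Under (L), $\mathcal V_d\asymp\sum_sH_s$ uniformly in $\theta$.

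The bound (1) uses only the distances in (4). The weights $\pi(a|s)\pi(a'|s)$ usually decay much faster.

### 4.1 Variance of C-SoftTreeMax

**Lemma 3 (Centered form of C-SoftTreeMax).** For every $d\ge1$,

$$
\mathbb E\,\ell_{s,a}=\gamma^{-d}Q^{\pi_b}(s,a)+q_{s,a}(\theta-V^{\pi_b}).
$$

Define the gaps $\Delta(s,a)=\max_{a'}Q^{\pi_b}(s,a')-Q^{\pi_b}(s,a)$. Call a triple $(s,a,a')$ *visible at depth $d$* if $(p_{s,a}-p_{s,a'})P^{d-1}\neq0$. Let

$$
\kappa_d=\min\{\Delta(s,a)+\Delta(s,a'):\ (s,a,a')\text{ is visible at depth }d\},
$$

with $\min\emptyset=\infty$. The set of visible triples shrinks with $d$ and is constant for $d>S$. So $\kappa_d$ is nondecreasing, and we call its final value $\kappa_{\rm C}$.

We measure mixing by

$$
\tau_d=\tfrac12\max_{x,y}\|(e_x-e_y)P^n\|_1,\qquad \eta_d=\tfrac12\max_{x,y}\|(e_x-e_y)P^n\|^2 .
$$

Splitting a zero-sum vector into its positive and negative parts shows that $\eta_d\le\tau_d^2\le1$.

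**Theorem 4 (Exact variance decay of C-SoftTreeMax).** Take any finite MDP and any behavior policy, and let $\omega=\operatorname{osc}(\theta-V^{\pi_b})$.

(a) For all $d\ge1$, $\beta>0$ and $\theta$,

$$
\mathcal V^{\rm C}_d\le\beta^2Q_{\max}^2\,\eta_d\,\min\Big\{1-\frac1A,\ 2A\exp\big(\beta\tau_d\,\omega-\beta\kappa_d\gamma^{-d}\big)\Big\}.
$$

(b) If $\kappa_{\rm C}=\infty$, then $\mathcal V_d^{\rm C}=0$ for $d>S$. Otherwise, let $(\rho,m)$ be the largest order of $p_{s,a}-p_{s,a'}$ under $P$ among the triples that attain the minimum defining $\kappa_{\rm C}$. Then $0<\rho\le|\lambda_2(P)|$ and, uniformly for $\theta$ in bounded sets,

$$
\mathcal V^{\rm C}_d\asymp d^{2m}\rho^{2d}\exp\big(-\beta\kappa_{\rm C}\gamma^{-d}\big).
$$

(c) We have $\kappa_{\rm C}\ge\kappa_1>0$ for all rewards outside finitely many hyperplanes. This holds both among state-action rewards and among state rewards.

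*Proof outline.* By Lemma 3, the probability of an action is $\exp(-\beta\Delta(s,a)\gamma^{-d})$ up to a bounded factor. In (4), the visible pairs with the smallest total gap therefore dominate all other pairs. Their distances are given by (2). ∎

**Growing parameters.** Part (a) remains doubly exponential when $\theta$ grows with the depth, as long as $\tau_d\,\omega\le\kappa_d\gamma^{-d}/2$. Some such restriction is necessary. The next theorem identifies the rate for the worst $\theta$.

**Theorem 5 (Sharp uniform bounds).** Let $\lambda=|\lambda_2(P)|$.

(a) For every reward, $\sup_\theta\mathcal V_d^{\rm C}\asymp\max_{s,a,a'}\|(p_{s,a}-p_{s,a'})P^{n}\|^2$.

(b) If $P$ is a normal matrix, then

$$
\mathcal V_d^{\rm C}\le\Big(1-\frac1A\Big)\beta^2Q_{\max}^2\,\lambda^{2(d-1)}.
$$

For each $A\ge2$ and $\lambda\in(0,1)$, some MDP with $Q=Q^\pi$ attains equality at all depths.

(c) For every $P$,

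$$
\mathcal V_d^{\rm C}\le\Big(1-\frac1A\Big)\beta^2Q_{\max}^2\Bigg(\sum_{k=0}^{\min(n,S-2)}\binom nk(1+\lambda)^k\lambda^{n-k}\Bigg)^2 .
$$

For each $S\ge3$ and $\lambda\in(0,1)$, there is an MDP with entrywise positive $P$ and $Q=Q^\pi$ for which $\mathcal V_d^{\rm C}\asymp d^{2(S-2)}\lambda^{2d}$. This matches the order of the bound.

**Comparison with (1).** The proof of (1) takes the rank-one spectral projectors of $P$ to have unit Frobenius norm, which requires $P$ to be normal. In that case, part (b) improves (1) by a factor greater than $2A^2S^2$. Part (c) shows that (1) fails for some positive chains on three states, whatever constant is used.

### 4.2 Variance of E-SoftTreeMax

For this variant the rewards also reshape the leaf distributions, so action gaps no longer determine the rate. We need the asymptotics of the product (3), and of a similar product of signed matrices.

**Greedy matrices.** Let $G$ be a real matrix indexed by a set $X$ of size $N$, and let $f\in\mathbb R^X$. Draw an edge $x\to x'$ when $G(x,x')\ne0$. A node is *live* if an infinite path starts from it. On live nodes, let $W$ be the best discounted reward of an infinite path:

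$$
W(x)=f(x)+\gamma\max\{W(x'):\ x\to x',\ x'\text{ live}\}.
$$

The *greedy matrix* $K$ is indexed by the live nodes. It equals $G$ on the edges that attain this maximum, and is zero elsewhere. For a row vector $v$, put

$$
U(v)=\gamma\max\{W(x):\ x\text{ live},\ v(x)\ne0\},
$$

with $\max\emptyset=-\infty$. Let $\bar v$ be the vector on live nodes that equals $v$ at the maximizers and is zero elsewhere.

Call a sequence *negligible* if its norm is $O(\exp(-c\gamma^{-n}))$ for some $c>0$.

**Lemma 6 (Asymptotic form of the product).** Let $M_0=I$ and $M_n=D(e^{\beta\gamma^{-n}f})\,G\,M_{n-1}$. There is a matrix $L$, independent of $n$, with the following properties for $n\ge N$.

(a) If $U(v)=-\infty$, then $vM_n=0$. Otherwise,

$$
vM_n=\exp\big(\beta U(v)\gamma^{-d}\big)\big(\bar vK^nL+\text{negligible}\big).
$$

(b) For all $\beta$ outside a countable set, $\|\bar vK^nL\|\asymp\|\bar vK^n\|$.

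**Single paths.** From now on, $W$ and $K$ refer to $(G,f)=(P,r)$, for which every state is live. Put $U_{s,a}=U(p_{s,a})$ and $U_s=\max_aU_{s,a}$.

Let $X_s$ be the union over $a$ of the supports of $p_{s,a}$. Let $\delta_s$ be the difference between the two largest entries of $(\gamma W(x))_{x\in X_s}$. It is $0$ in case of a tie, and $\infty$ if $|X_s|=1$. Set $\delta=\min_s\delta_s$.

**Pairs of paths.** For row vectors $u,v$, let $u\wedge v$ have entries $u_iv_j-u_jv_i$ for $i<j$. Let $\Lambda^2B$ be the matrix of $2\times2$ minors of $B$. The Cauchy–Binet formula gives $(uB)\wedge(vB)=(u\wedge v)\Lambda^2B$.

Apply the construction above to $G=\Lambda^2P$ and $f(\{i,j\})=r(i)+r(j)$, and denote the results by $W_\wedge$, $K_\wedge$ and $U_\wedge$. A path in this graph describes two particles that never occupy the same state. For a triple $\sigma=(s,a,a')$, put $w_\sigma=p_{s,a}\wedge p_{s,a'}$ and

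$$
\kappa(\sigma)=U_{s,a}+U_{s,a'}+2U_s-2U_\wedge(w_\sigma),\qquad\kappa_{\rm E}=\min_\sigma\kappa(\sigma).
$$

Call the instance *regular* if $\kappa_{\rm E}<\infty$ and some minimizing $\sigma$ has $\bar w_\sigma K_\wedge^{S(S-1)/2}\ne0$. This says that the signed weights of the optimal pair paths do not cancel completely.

**Theorem 7 (Exact variance decay of E-SoftTreeMax).** Take any finite MDP with state rewards and any behavior policy.

(a) Let $p_{\min}$ be the smallest nonzero entry of $P$ and of the vectors $p_{s,a}$. For all $d\ge1$, $\beta>0$ and $\theta$,

$$
\mathcal V^{\rm E}_d\le2A\beta^2Q_{\max}^2\,p_{\min}^{-d}\exp\big(\beta\operatorname{osc}(\theta-W)-\beta\delta\gamma^{-d}\big).
$$

(b) We have $\kappa_{\rm E}\ge\delta$. If $\kappa_{\rm E}=\infty$, the variance is eventually zero. Otherwise, the following holds for all $\beta$ outside a countable set and every fixed $\theta$. On a regular instance,

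$$
\mathcal V_d^{\rm E}\asymp d^{k}\alpha^{2d}\exp\big(-\beta\kappa_{\rm E}\gamma^{-d}\big),
$$

where $k\in\mathbb Z$ and $\alpha>0$ are determined by (9) below. On an irregular instance, $\mathcal V_d^{\rm E}=O(\exp(-(\beta\kappa_{\rm E}+c)\gamma^{-d}))$ for some $c>0$.

(c) For every $\gamma$, we have $\delta>0$ for all rewards outside finitely many hyperplanes. Moreover, there is a finite set $\Gamma$, depending only on $P$ and containing no rational number except possibly $1/2$, with the following property. If $\gamma\notin\Gamma$, then for all rewards outside finitely many hyperplanes the instance is regular or $\kappa_{\rm E}=\infty$.

*Proof outline.* Each term of (4) is comparable to $\|x_{s,a}\wedge x_{s,a'}\|^2$ divided by $z_{s,a}z_{s,a'}(\sum_{a''}z_{s,a''})^2$. Lemma 6 evaluates the denominator using $P$, and the numerator using $\Lambda^2P$. For generic rewards the optimal pair path is unique, so no cancellation occurs. ∎

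**Dense transitions.** Suppose that all $p_{s,a}$ are positive, and that $\Lambda^2P$ and the vectors $w_\sigma$ with $a\ne a'$ have no zero entries. If $r_1>r_2$ are the two largest rewards, the definitions give

$$
\kappa_{\rm E}=\frac{2\gamma(r_1-r_2)}{1-\gamma}.
$$

The spectrum of $P$ plays no part in this exponent.

When $\kappa_{\rm E}=0$ the rate can be spectral, but the relevant matrix is $K$.

**Theorem 8 (The spectral rate of E-SoftTreeMax).**

(a) Suppose that $K$ has a strictly positive right eigenvector. This holds, for example, if $P$ is entrywise positive or $r$ is constant. Then, for all fixed $\beta$ and $\theta$, $\mathcal V^{\rm E}_d=O(\alpha^{2d})$ for every $\alpha>|\lambda_2(K)|/|\lambda_1(K)|$.

(b) For each $t\in(0,1/3]$, there is a three-state MDP whose uniform behavior policy induces a symmetric, irreducible and aperiodic $P$ with $|\lambda_2(P)|=2t$. For all $\beta$ and $\gamma$, at $\theta=0$ and with $Q=Q^\pi$, it satisfies

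$$
\mathcal V^{\rm E}_d\asymp(3t)^{2d},\qquad 3t=|\lambda_2(K)|/|\lambda_1(K)|.
$$

So $\alpha=|\lambda_2(P)|$ fails even for positive reversible chains. At $t=1/3$ the variance does not decay, and hence Theorem 4.7 of Dalal et al. (2025) needs a further hypothesis. Its proof uses a lower bound on the entries of certain normalized matrices, and that bound is not uniform in $d$.

### 4.3 The Gradient Relative to Its Noise

The lower bound in Lemma 1 lets us compare the variance with the mean gradient.

**Corollary 9 (Signal-to-noise ratio).** Under (L), C-SoftTreeMax satisfies, for all $d$ and $\theta$,

$$
\|\mathbb E[gQ]\|^2\le4A^2\,\frac{Q_{\max}^2}{Q_{\min}^2}\,\exp\big(2\beta\omega-\beta\kappa_d\gamma^{-d}\big)\,\mathcal V_d^{\rm C}.
$$

For bounded $\theta$ and generic rewards, a sample average thus needs doubly exponentially many independent draws to estimate a nonzero gradient with constant relative mean squared error.

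## 5 Related Work

**Lookahead in policy optimization.** SoftTreeMax was proposed by Dalal et al. (2022) and analyzed by Dalal et al. (2025). The latter paper contains formula (3), the gradient formulas behind Lemma 2, and the upper half of Lemma 1. It also bounds the norm of the score matrix from below, and notes that this gives no lower bound on the variance. Efroni et al. (2018), Protopapas and Barakat (2024) and Koren et al. (2025) put lookahead in the update rule and study convergence.

**Softmax saturation.** Softmax gradients are known to vanish near deterministic policies (Mei et al., 2020). Theorem 4 quantifies how depth produces this effect. The telescoping in Lemmas 3 and 6 is potential-based reward shaping (Ng et al., 1999). The lower half of Lemma 1 is the Cramér–Rao argument.

**Spectral bounds.** Polynomial corrections to $|\lambda_2|^n$ for non-normal chains are classical. Szehr et al. (2015) review them and prove refined versions. The estimate on $\tau_d$ behind Theorem 5(c) is of this kind, and our addition there is the matching statement for the variance.

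**Matrix products.** Measuring forgetting with the wedge product comes from filter stability (Atar and Zeitouni, 1997). The link between minors and non-colliding paths goes back to Karlin and McGregor (1959). After shaping, Lemma 6(a) is a variation-of-constants argument of the type used for perturbed difference equations (Coffman, 1964; Benzaid and Lutz, 1987).

## 6 Discussion and Future Work

At large depth and for almost every reward, the variance of SoftTreeMax is governed by gaps in value. Mixing contributes only a lower-order factor. The cause is the scaling $\gamma^{-d}$ in the logits. If that scaling is removed, by replacing $\beta$ with $\beta\gamma^d$, then $\pi^{\rm C}$ stays bounded away from zero for fixed $\theta$. Lemma 2 then gives a variance of order $\gamma^{2d}\max_{s,a,a'}\|(p_{s,a}-p_{s,a'})P^n\|^2$.

Corollary 9 shows that a small variance does not by itself make the gradient easy to estimate. Choosing the temperature as a function of depth so as to optimize sample complexity is a natural next problem.

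## Limitations

Our results concern tabular parameters and exact tree expectations. The doubly exponential factor becomes significant only once $\beta\kappa\gamma^{-d}$ is large, which may require deep trees when $\gamma$ is close to $1$. For E-SoftTreeMax, we do not determine the exact order on irregular instances or at the countably many exceptional values of $\beta$.

## Appendix A: Proofs

When the root state $s$ is fixed, we write $\pi_a,q_a,x_a,z_a$ for $\pi(a|s),q_{s,a},x_{s,a},z_{s,a}$, and we put $Z=\sum_az_a$.

### A.1 Proof of Lemma 1 – Two-sided bound on the policy gradient variance

The variance is at most the second moment, which gives the upper bound. For the lower bound, $\mathbb Eg=0$ and the Cauchy–Schwarz inequality give

$$
Q_{\min}\mathbb E\|g\|^2\le\mathbb E[Q\|g\|^2]=\mathbb E\langle gQ-\mathbb E[gQ],\,g\rangle\le\sqrt{\operatorname{Var}(gQ)\,\mathbb E\|g\|^2}.\qquad∎
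$$

### A.2 Proof of Lemma 2 – Variance in terms of leaves

In both variants, the logarithm of the unnormalized weight of action $a$ has gradient $\beta q_a$. Hence $g=\beta(q_a-\sum_{a'}\pi_{a'}q_{a'})$. Both expressions in (4) equal the variance of $q_a$ under $a\sim\pi(\cdot|s)$, so $\mathbb E[\|g\|^2\mid s]=\beta^2H_s$. The remaining claims follow from Lemma 1 and $d_\pi\ge(1-\gamma)\nu$. ∎

### A.3 Proof of Lemma 3 – Centered form of C-SoftTreeMax

The state $s_d$ has law $q_{s,a}$. The Bellman equation, iterated $d$ times, gives

$$
Q^{\pi_b}(s,a)=\mathbb E\sum_{t<d}\gamma^tr(s_t,a_t)+\gamma^dq_{s,a}V^{\pi_b}.
$$

Substitute this into the definition of $\ell_{s,a}$. ∎

### A.4 Proof of Theorem 4 – Exact variance decay of C-SoftTreeMax

Fix $s$. The vector $q_a-q_{a'}$ is a convex combination of the vectors $(e_x-e_y)P^n$. Therefore

$$
\|q_a-q_{a'}\|^2\le2\eta_d,\qquad|(q_a-q_{a'})(\theta-V^{\pi_b})|\le\tau_d\,\omega .
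$$

Choose $a^*$ with $\Delta(s,a^*)=0$. Apply Lemma 3 to $\pi_a\le\pi_a/\pi_{a^*}$ and to $1/\pi_a=\sum_{a'}\pi_{a'}/\pi_a$. This gives

$$
A^{-1}e^{-\beta\tau_d\omega}\le\pi_a\exp\big(\beta\Delta(s,a)\gamma^{-d}\big)\le e^{\beta\tau_d\omega}. \tag{5}
$$

**(a)** We have $\sum_{a<a'}\pi_a\pi_{a'}=\frac12(1-\sum_a\pi_a^2)\le\frac12(1-1/A)$. So the first form in (4) gives $H_s\le(1-1/A)\eta_d$.

Next take $c=q_{a^*}$ in the second form. An action contributes only if $(s,a,a^*)$ is visible, and then $\Delta(s,a)\ge\kappa_d$. By (5),

$$
H_s\le2A\eta_d\exp(\beta\tau_d\omega-\beta\kappa_d\gamma^{-d}).
$$

Lemma 2 completes this part.

**(b)** By Lemma 2 and (5), uniformly for bounded $\theta$,

$$
\mathcal V_d^{\rm C}\asymp\sum_s\sum_{a<a'}\exp\big(-\beta(\Delta(s,a)+\Delta(s,a'))\gamma^{-d}\big)\,\|(p_{s,a}-p_{s,a'})P^n\|^2 .
$$

For $d>S$, the nonzero terms are exactly those of the triples that remain visible at all depths. By (2), each of their norms lies between two exponentials in $d$. A term with total gap greater than $\kappa_{\rm C}$ is therefore of smaller order than any nonzero term with total gap $\kappa_{\rm C}$. Among the latter, those with the largest $(\rho,m)$ dominate. Finally, $p_{s,a}-p_{s,a'}$ has zero sum, so $\rho\le|\lambda_2(P)|$.

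**(c)** If $\kappa_1=0$, then $Q^{\pi_b}(s,a)=Q^{\pi_b}(s,a')$ for some triple with $p_{s,a}\ne p_{s,a'}$. This is a linear equation in $r$. On state rewards it reads

$$
\gamma(p_{s,a}-p_{s,a'})(I-\gamma P)^{-1}r=0,
$$

and the coefficient vector is nonzero. So the equation defines a hyperplane in both reward spaces. There are finitely many triples. ∎

### A.5 Proof of Theorem 5 – Sharp uniform bounds

**(a)** Let $R=\max_{s,a,a'}\|q_{s,a}-q_{s,a'}\|$, which does not depend on $\theta$. By (4), $H_s\le R^2/2$ for all $s$ and $\theta$.

Suppose that $R>0$ is attained at $(s,a,a')$, and put $v=(q_a-q_{a'})^\top/R$. The $A$ numbers $q_{a''}v$ span an interval of length at least $R$. So two consecutive ones differ by at least $R/A$. Let $B$ be the set of actions above this gap.

Take $\theta=uv$. As $u$ runs from $-\infty$ to $\infty$, the probability $\pi(B|s)$ varies continuously with limits $0$ and $1$. At a value of $u$ where it equals $1/2$, (4) gives $H_s\ge R^2/(4A^2)$. Now apply Lemma 2.

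**Upper bound in (b).** The restriction of a normal matrix to an invariant subspace is normal. So $P$ has Euclidean operator norm $\lambda$ on zero-sum vectors, and $\eta_d\le\lambda^{2n}$. Apply Theorem 4(a).

**Upper bound in (c).** By Cayley–Hamilton, $\prod_{i=2}^S(P-\lambda_iI)$ annihilates every zero-sum vector $v$. Newton interpolation of $z^n$ at $\lambda_2,\dots,\lambda_S$ then gives

$$
vP^n=\sum_{k=0}^{\min(n,S-2)}h_{n-k}(\lambda_2,\dots,\lambda_{k+2})\;v\prod_{i=2}^{k+1}(P-\lambda_iI).
$$

Here $h_{n-k}$ is the complete homogeneous symmetric polynomial of degree $n-k$. It has $\binom nk$ monomials, each of modulus at most $\lambda^{n-k}$. Each factor $P-\lambda_iI$ multiplies the $\ell_1$ norm of a row vector by at most $1+\lambda$. Hence $\tau_d$ is at most the sum in the statement. Use $\eta_d\le\tau_d^2$ in Theorem 4(a).

**Examples.** Given a stochastic matrix $P$, take $A=S$, let action $a$ always lead to state $a$, and set $\pi_b(a|s)=P(s,a)$. Let $r\equiv1$ and $\theta=0$. Then $\pi^{\rm C}$ is uniform and $Q^\pi\equiv1/(1-\gamma)$, so

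$$
\mathcal V_d^{\rm C}=\frac{\beta^2}{(1-\gamma)^2A^2}\sum_{a<a'}\|(e_a-e_{a'})P^n\|^2 .
$$

Let $J$ be the all-ones matrix. The choice $P=\lambda I+(1-\lambda)J/S$ gives equality in (b).

For (c), let $T$ be the transition matrix of the map $i\mapsto\min(i+1,S)$, and take

$$
P=\lambda I+\tfrac{1-\lambda}2\,T+\tfrac{1-\lambda}{2S}\,J .
$$

On zero-sum vectors, $J$ and $T^{S-1}$ vanish, while $(e_1-e_S)T^{S-2}\ne0$. So $\lambda_2(P)=\dots=\lambda_S(P)=\lambda$. The largest order of a vector $e_a-e_{a'}$ is $(\lambda,S-2)$, which gives the claim. ∎

### A.6 Proof of Lemma 6 – Asymptotic form of the product

In this proof, $W$ and $K$ belong to a general pair $(G,f)$, and the norm of a matrix is its largest absolute row sum. A negligible sequence stays negligible if we multiply it by $C^n$, shift its index by a constant, or take its tail sums.

No path with $N$ edges starts from a node that is not live, since such a path would contain a cycle. So the rows of $M_n$ at these nodes vanish for $n\ge N$. This proves the claim for $U(v)=-\infty$. These rows also vanish in the live columns for every $n$, because a node that leads to a live node is live. From here on, assume that live nodes exist.

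**Step 1: shaping.** We allow complex $\beta$ with $\operatorname{Re}\beta>0$. Let $Y_n$ be the matrix with rows $e^{-\beta\gamma^{-n}W(x)}M_n(x,\cdot)$, for live $x$. For live $x,x'$, define

$$
G_n(x,x')=G(x,x')\exp\big(-\beta\gamma^{-n}[W(x)-f(x)-\gamma W(x')]\big).
$$

The recursion for $M_n$ becomes

$$
Y_n=G_nY_{n-1}. \tag{6}
$$

By the previous paragraph, (6) holds in all columns for $n>N$, and in the live columns for all $n\ge1$.

On edges, the bracket in $G_n$ is nonnegative, and it vanishes exactly on the greedy edges. So for some $c_0>0$,

$$
\|G_n\|\le\|G\|,\qquad\|G_n-K\|\le\|G\|\exp(-c_0\gamma^{-n}\operatorname{Re}\beta). \tag{7}
$$

Put $R_0=Y_0$ and $R_n=Y_n-KY_{n-1}$. Each $R_n$ is holomorphic in $\beta$. By (6) and (7), $Y_n$ grows at most exponentially and $R_n$ is negligible, both locally uniformly in $\beta$.

**Step 2: the matrix $L$.** Let $\Pi$ be the spectral projector of $K$ for its nonzero eigenvalues. Let $K^-$ be the inverse of $K$ on the range of $\Pi$, extended by zero on the kernel of $\Pi$. Define

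$$
L=\sum_{j\ge0}(K^-)^j\,\Pi R_j .
$$

The series converges locally uniformly, so $L$ is holomorphic on $\operatorname{Re}\beta>0$. Since $Y_n=\sum_{j\le n}K^{n-j}R_j$,

$$
Y_n-K^nL=\sum_{j\le n}K^{n-j}(I-\Pi)R_j-\sum_{j>n}(K^-)^{j-n}\Pi R_j .
$$

As $K^N(I-\Pi)=0$, only indices $j>n-N$ contribute to the first sum. Both sums are therefore negligible.

For $n\ge N$,

$$
vM_n=\sum_{x\text{ live}}v(x)\,e^{\beta\gamma^{-n}W(x)}\,Y_n(x,\cdot).
$$

Factor out $\exp(\beta U(v)\gamma^{-d})$. The maximizers contribute $\bar vY_n$, and the other nodes contribute a negligible term. This proves (a).

**Step 3: the rank of $L$.** Let $L^\circ$ consist of the live columns of $L$. In these columns $Y_0=D(e^{-\beta W})$, and (6) holds for all $n\ge1$. Therefore

$$
L^\circ D(e^{\beta W})=\Pi+\sum_{j\ge1}(K^-)^j\,\Pi\,(G_j-K)\,G_{j-1}\cdots G_1 .
$$

By (7) and dominated convergence, the right side tends to $\Pi$ as $\beta\to+\infty$ along the real axis. So one of its minors of size $\operatorname{rank}\Pi$ is a holomorphic function that is not identically zero. Outside the countable zero set of this minor, $\operatorname{rank}L\ge\operatorname{rank}\Pi$. (If $\Pi=0$, this inequality is trivial.)

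Since $L=\Pi L$, the maps $u\mapsto uL$ and $u\mapsto u\Pi$ then have the same kernel. Hence $\|uL\|$ and $\|u\Pi\|$ are within constant factors of each other, uniformly in $u$. Take $u=\bar vK^n$, and use $K^n\Pi=K^n$ for $n\ge N$. This proves (b). ∎

### A.7 Proof of Theorem 7 – Exact variance decay of E-SoftTreeMax

**(a)** Put $h=M_ne^{\beta\theta}$. All states are live, so (6) gives

$$
h=D(e^{\beta\gamma^{-n}W})\,G_n\cdots G_1\,e^{\beta(\theta-W)} .
$$

Entrywise, $K\le G_j\le P$ and $K\mathbf 1\ge p_{\min}\mathbf 1$. Thus

$$
p_{\min}^n\,e^{\beta\min(\theta-W)}\le h(x)\,e^{-\beta\gamma^{-n}W(x)}\le e^{\beta\max(\theta-W)} .
$$

Fix $s$, and let $x^*$ maximize $W$ on $X_s$. Let $q^x$ be row $x$ of $M_nD(e^{\beta\theta})$, divided by its sum $h(x)$. Then $q_a$ is the mixture of the $q^x$ with weights $p_{s,a}(x)h(x)/z_a$.

Take $c=q^{x^*}$ in (4). Use Jensen's inequality, $\|q^x-q^{x^*}\|^2\le2$, and $Z\ge p_{\min}h(x^*)$. This gives

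$$
H_s\le\frac2Z\sum_a\sum_{x\ne x^*}p_{s,a}(x)h(x)\le2A\,p_{\min}^{-d}\exp\big(\beta\operatorname{osc}(\theta-W)-\beta\delta_s\gamma^{-d}\big).
$$

Now apply Lemma 2.

**(b)** We first show that $\kappa_{\rm E}\ge\delta$. Suppose that $U_\wedge(w_\sigma)>-\infty$, and take an infinite pair path that attains it. A nonnegative $2\times2$ matrix with nonzero determinant has a positive diagonal or a positive antidiagonal. So the pair path splits into two paths of $P$. They start at distinct states $x,y$ with $p_{s,a}(x)>0$ and $p_{s,a'}(y)>0$.

It follows that $U_\wedge(w_\sigma)\le\gamma W(x)+\gamma W(y)$, while $U_{s,a}\ge\gamma W(x)$ and $U_{s,a'}\ge\gamma W(y)$. Hence

$$
\kappa(\sigma)\ge2U_s-\gamma W(x)-\gamma W(y)\ge\delta_s.
$$

Next, any two probability vectors satisfy

$$
\|q\wedge q'\|^2\le\|q-q'\|^2\le2S\,\|q\wedge q'\|^2. \tag{8}
$$

The first inequality follows from $q\wedge q'=q\wedge(q'-q)$ and $\|q\|\le1$. The second follows from $q_i-q_i'=\sum_j(q_iq_j'-q_jq_i')$ and Cauchy–Schwarz. By (8) and Lemma 2,

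$$
\mathcal V_d^{\rm E}\asymp\sum_{\sigma=(s,a,a')}\frac{\|x_a\wedge x_{a'}\|^2}{z_az_{a'}Z^2}.
$$

Now exclude the two countable sets of $\beta$ given by Lemma 6 for $P$ and for $\Lambda^2P$.

*The denominator.* Put $\zeta_{s,a}=\|\bar p_{s,a}K^n\|$ and $\zeta_s=\sum_{a:\,U_{s,a}=U_s}\zeta_{s,a}$. The matrix $K$ is nonnegative and has no zero row. So these quantities never vanish, and they have the form (2). Since $x_a$ is nonnegative, $z_a\asymp\|p_{s,a}M_n\|$. Lemma 6 gives

$$
z_a\asymp\zeta_{s,a}\exp(\beta U_{s,a}\gamma^{-d}),\qquad Z\asymp\zeta_s\exp(\beta U_s\gamma^{-d}).
$$

*The numerator.* By Cauchy–Binet,

$$
x_a\wedge x_{a'}=w_\sigma\,(\Lambda^2M_n)\,\Lambda^2D(e^{\beta\theta}).
$$

The last factor is invertible and independent of $d$. The matrices $\Lambda^2M_n$ satisfy the recursion of Lemma 6 with $G=\Lambda^2P$ and $f(\{i,j\})=r(i)+r(j)$.

If $\kappa(\sigma)=\infty$, the numerator is therefore eventually zero, for every $\beta$. Otherwise, the term of $\sigma$ equals $\exp(-\beta\kappa(\sigma)\gamma^{-d})$ times a prefactor, and there are two cases.

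- If $\bar w_\sigma K_\wedge^n$ eventually vanishes, the prefactor is negligible.
- If it never vanishes, then by (2) it dominates the negligible error in Lemma 6. The prefactor is then $\asymp\|\bar w_\sigma K_\wedge^n\|^2/(\zeta_{s,a}\zeta_{s,a'}\zeta_s^2)$, which lies between two exponentials in $d$.

On a regular instance, some minimizing triple falls in the second case, and such triples dominate the sum. By (2), there are $k\in\mathbb Z$ and $\alpha>0$ with

$$
\sum_{\sigma:\ \kappa(\sigma)=\kappa_{\rm E}}\frac{\|\bar w_\sigma K_\wedge^n\|^2}{\zeta_{s,a}\,\zeta_{s,a'}\,\zeta_s^2}\asymp d^k\alpha^{2d}. \tag{9}
$$

This proves the stated order. On an irregular instance, every minimizing triple falls in the first case, and every other triple has $\kappa(\sigma)>\kappa_{\rm E}$. This gives the stated upper bound.

**(c)** For any $(G,f)$, choose one greedy successor $\varphi(x)$ for each live node $x$. Then $W=(I-\gamma\Phi)^{-1}f$ on live nodes, where $\Phi$ is the transition matrix of $\varphi$. The live set does not depend on $f$ or $\gamma$, and it has finitely many self-maps $\varphi$.

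For single paths, an equality $W(x)=W(y)$ with $x\ne y$ implies $(e_x-e_y)(I-\gamma\Phi)^{-1}r=0$ for one of these maps. The coefficient vector is nonzero. So outside finitely many hyperplanes $W$ is injective, and $\delta>0$.

For pairs, fix a self-map $\varphi$ of the live pairs, two distinct live pairs $\xi,\xi'$, and a state $i\in\xi\setminus\xi'$. The coefficient of $r(i)$ in the corresponding expression for $W_\wedge(\xi)-W_\wedge(\xi')$ is

$$
c(\gamma)=\sum_{j\ge0}\gamma^j\big(\mathbb 1\{i\in\varphi^j(\xi)\}-\mathbb 1\{i\in\varphi^j(\xi')\}\big).
$$

This series has constant term $1$. Its coefficients lie in $\{0,\pm1\}$ and are eventually periodic, say with period $l$. So $(1-\gamma^l)c(\gamma)$ is an integer polynomial with constant term $1$. It has finitely many roots, and each positive rational root is the reciprocal of an integer. Also, $c(\gamma)\ge1-\gamma/(1-\gamma)>0$ for $\gamma<1/2$.

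Let $\Gamma$ be the set of all roots in $(0,1)$, over the finitely many choices of $\varphi,\xi,\xi',i$. It is finite, and its only possible rational element is $1/2$.

For $\gamma\notin\Gamma$, the function $W_\wedge$ is injective for all rewards outside finitely many hyperplanes. Each row of $K_\wedge$ then has exactly one nonzero entry. So does $\bar w_\sigma$ whenever $\kappa(\sigma)<\infty$. Thus $\bar w_\sigma K_\wedge^n$ never vanishes, and the instance is regular unless $\kappa_{\rm E}=\infty$. ∎

### A.8 Proof of Theorem 8 – The spectral rate of E-SoftTreeMax

**(a)** We first check the two examples. If $r$ is constant, then $K=P$ and $\mathbf 1$ is an eigenvector. If $P$ is positive, then $K$ is $P$ with the columns outside $\arg\max W$ set to zero. Take the Perron vector of the positive block on $\arg\max W$, extend it by zeros, and apply $K$. The result is a positive eigenvector of $K$.

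Now assume that a positive eigenvector exists. Its eigenvalue is $\mu=|\lambda_1(K)|>0$, and $K^n\mathbf 1\ge c\mu^n\mathbf 1$ for some $c>0$. Put $y_a=\exp(-\beta U_{s,a}\gamma^{-d})\,x_a$. By (6) and $G_j\ge K$, we have $y_a\mathbf 1\ge c'\mu^n$ for some $c'>0$.

Lemma 6(a) holds for every $\beta$ and gives

$$
y_a\wedge y_{a'}=(\bar p_{s,a}\wedge\bar p_{s,a'})\,(\Lambda^2K)^n\,\Lambda^2\big(LD(e^{\beta\theta})\big)+\text{negligible}.
$$

The spectral radius of $\Lambda^2K$ is $\mu|\lambda_2(K)|$. Divide by $(y_a\mathbf 1)(y_{a'}\mathbf 1)$ and use (8). We get $\|q_a-q_{a'}\|=O(\alpha^n)$ for every $\alpha>|\lambda_2(K)|/\mu$. Lemma 2 completes this part.

**(b)** Let $\chi=(1,0,-1)$ and $P=\frac13J+t\chi^\top\chi$. This matrix is stochastic, symmetric, irreducible and aperiodic, with eigenvalues $1$, $2t$ and $0$.

The MDP has three actions. At state $2$, action $a$ leads to state $a$. At $s\in\{1,3\}$, every action has transition law $P(s,\cdot)$. The uniform behavior policy then induces $P$. Take $r=(1,\frac12,1)^\top$, $\theta=0$ and uniform $\nu$, so that (L) holds for $Q^\pi$.

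Here $K$ is $P$ with its middle column set to zero. Its eigenvalues are $2/3$, $2t$ and $0$. Also $H_1=H_3=0$, so it remains to compute $H_2$.

Let $\varepsilon_n=\exp(-\beta\gamma^{-n}/2)$. By (3), $M_n$ is a positive multiple of $T_n$, where

$$
T_0=I,\qquad T_n=\tfrac32\,D(1,\varepsilon_n,1)\,P\,T_{n-1}.
$$

Induction on $n\ge1$ gives

$$
\chi T_n=(3t)^n\chi,\qquad T_n\mathbf 1=c_n(1,\varepsilon_n,1)^\top,\qquad c_n=\tfrac32\prod_{j=1}^{n-1}\big(1+\tfrac{\varepsilon_j}2\big).
$$

At root $2$, the vector $q_a$ is the normalized row $a$ of $T_n$. Hence

$$
q_1-q_3=(3t)^n\chi/c_n,\qquad\pi_1=\pi_3=1/(2+\varepsilon_n).
$$

The middle row of $P$ is the average of the other two rows, so $q_2=(q_1+q_3)/2$. This is also the mean of $q_a$ under $\pi$. Therefore

$$
H_2=\frac{2}{2+\varepsilon_n}\Big\|\frac{q_1-q_3}2\Big\|^2=\frac{(3t)^{2n}}{(2+\varepsilon_n)\,c_n^2}.
$$

Since $\sum_j\varepsilon_j<\infty$, the sequence $c_n$ has a finite positive limit. Lemma 2 gives $\mathcal V_d^{\rm E}\asymp(3t)^{2d}$. ∎

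### A.9 Proof of Corollary 9 – Signal-to-noise ratio

Fix $s$, choose $a^*$ as in A.4, and let $B=\{a:q_a\ne q_{a^*}\}$. The triangle inequality gives

$$
\mathbb E[\|g\|\mid s]\le2\beta\sum_{a\in B}\pi_a\|q_a-q_{a^*}\|.
$$

By (4), $H_s\ge\pi_{a^*}\sum_a\pi_a\|q_a-q_{a^*}\|^2$. Cauchy–Schwarz and (5) then give

$$
\big(\mathbb E[\|g\|\mid s]\big)^2\le4\beta^2\,\frac{\pi(B|s)}{\pi_{a^*}}\,H_s\le4A^2\exp\big(2\beta\omega-\beta\kappa_d\gamma^{-d}\big)\,\beta^2H_s .
$$

By Jensen's inequality, $\|\mathbb E[gQ]\|^2$ is at most $Q_{\max}^2$ times the average of the left side over $s\sim d_\pi$. By Lemmas 1 and 2, the average of $\beta^2H_s$ is at most $\mathcal V_d^{\rm C}/Q_{\min}^2$. ∎
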